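# Linear Smoothing Costs Three Degrees of Freedom in a Normal Multilevel Model with Estimated Variances

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines the best accuracy of linear smoothers in a two-level trend model whose first-stage variances must be estimated. Each group reports a normal estimate and a variance estimate on $\nu$ degrees of freedom. The random effects are normal, the trend lies in a second-order Sobolev ball, and the true variances are drawn independently from a law $H$ on $[1,\infty)$. Estimators may use $H$, and a linear smoother may choose its weights as any function of the variance estimates. For $\nu\ge3$, the minimax mean squared error of linear smoothers is shown to equal that of unrestricted estimators given only $\nu-3$ degrees of freedom, up to constants free of $H$ and of the number of groups. For fixed $H$ and no random effect, the ratio of the two risks tends to one. The worst-case rate of linear smoothers is found for every $\nu$. They attain the known-variance rate uniformly in $H$ if and only if $\nu\ge5$.

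KEY WORDS: estimated weights, linear smoother, minimax lower bound, multilevel model, Neyman–Scott problem, Pinsker constant.

## 1 Introduction

Data merged from many sources often reach the analyst as summaries, one estimate and one standard error per group. Hwang, Lee, Cho and Zhang, hereafter HLCZ, recover a smooth trend from $J$ such summaries. Their estimator is a smoothing spline with weights $\sigma^2/(\sigma^2+V_j)$, where $\sigma^2$ is the random-effect variance and $V_j$ is the first-stage variance. They emphasize that it is a linear smoother, and they prove the $L_2$ rate $J^{-2/5}$ when $\max_jV_j/\sigma^2\to0$.

Under that condition all weights tend to one. Weighting matters when the $V_j$ are large and unequal, and then it also matters that they are estimated. A finer partition of the data leaves fewer degrees of freedom for each variance estimate. We ask how far the method can be improved in this situation by changing the weights, the basis or the penalty, while keeping it linear.

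For a common mean, particular weighting rules have long been studied. With $\nu$ degrees of freedom per group, weighting by inverse sample variances has asymptotic efficiency $(\nu-4)/(\nu-2)$ (Cochran, 1937; see Carroll and Cline, 1988, for regression). The estimator of Neyman and Scott (1948), whose weights also contain the squared residual, has efficiency $(\nu-1)/(\nu+1)$. Chen and Shao (1993) and Hooper (1993) study such reweighting in linear regression, the latter with weights derived from a distribution for the variances. These are parametric limit theorems.

Recent work allows arbitrarily unequal variances. With one observation per group, Liang and Yuan (2020) and Compton and Valiant (2024) determine the minimax rate up to logarithms when a subset of the variances is bounded. Compton and Valiant also reach the known-variance rate, up to logarithms and omission of the best observation, from two-dimensional isotropic observations. Han, Shetty and Shkrob (2026) give a bound for each variance profile, again with logarithmic factors. These results concern unrestricted estimators of a constant mean.

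In nonparametric regression, the familiar failures of linear estimators come from the function class (Donoho and Johnstone, 1998). On a Sobolev ball with normal noise of known variance, linear estimators are asymptotically minimax (Pinsker, 1980; Speckman, 1985; Nussbaum, 1985).

We show that estimated variances change this conclusion by a precise amount. In the normal model with independent variances from any law on $[1,\infty)$, the best linear smoother with $\nu\ge3$ degrees of freedom has the same risk, up to constants, as the best estimator with $\nu-3$. The constants involve no logarithms and no upper bound on the variances. A shift by three can be seen in the two classical efficiencies above. To our knowledge, neither its validity for minimax risks under every such law nor the resulting lower bounds for all linear smoothers have been given before.

Section 2 describes the model and two estimators. Section 3 states the results, Section 4 gives examples, and Section 5 discusses their scope. Proofs of the theorems are in the Appendix.

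## 2 Model and Methodology

### 2.1 Multilevel Model

Let $J\ge3$ and $z_j=j/J$, and let $\nu\ge0$ be an integer. We observe $(\hat\beta_j,S_j)$, $j=1,\dots,J$, where

$$
\beta_j=\mu(z_j)+\xi_j,\qquad \hat\beta_j=\beta_j+V_j^{1/2}\varepsilon_j,\qquad S_j=V_j\chi^2_{\nu,j}. \tag{1}
$$

Here $\xi_j\sim N(0,\sigma^2)$, $\varepsilon_j\sim N(0,1)$, and $\chi^2_{\nu,j}$ is chi-squared on $\nu$ degrees of freedom, with $\chi_0^2=0$. These variables and the $V_j$ are mutually independent.

For example, suppose that each group fits the normal regression $y_{ij}=x_i\beta_j+\text{error}$, $i=1,\dots,n$, and has its own error variance. Then (1) holds with $\nu=n-1$, and $S_j/\nu$ is the squared standard error.

A *linear smoother* is an estimator

$$
\hat\mu=\ell_0+\sum_{j=1}^J\ell_j\hat\beta_j, \tag{2}
$$

where the functions $\ell_j\in L_2[0,1]$ may depend measurably on all of $S_1,\dots,S_J$. The estimator in equations (8)–(9) of HLCZ, with $S_j/\nu$ in place of $V_j$, has this form when its tuning parameters are fixed or are chosen from the $S_j$.

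### 2.2 Estimation

Let $V\ge1$ have law $H$. For an integer $p\ge0$ define

$$
w_p(s)=\frac1{E(V\mid V\chi_p^2=s)},\qquad I_p=E\,w_p(V\chi^2_p),\qquad I_\infty=E\,V^{-1},
$$

with $1/\infty=0$. Jensen's inequality gives $I_p\le I_\infty\le1$. For $p\ge2$,

$$
w_p(s)=\frac{\int v^{-p/2}e^{-s/(2v)}\,dH(v)}{\int v^{1-p/2}e^{-s/(2v)}\,dH(v)}. \tag{3}
$$

This is the mean of $1/V$ under a tilted law, and its derivative is minus half the corresponding variance. Hence $w_p$ is continuous and nonincreasing, with values in $(0,1]$.

For a weight function $w\ge0$ put

$$
A_p(w)=E\,w(V\chi_p^2),\qquad Q_p(w)=E\{Vw(V\chi^2_p)^2\}.
$$

Conditioning on $V\chi^2_p$ and applying the Cauchy–Schwarz inequality gives

$$
A_p(w)^2/Q_p(w)\le I_p,\qquad A_p(w_p)=Q_p(w_p)=I_p. \tag{4}
$$

Our estimators divide $\{1,\dots,J\}$ into $N$ consecutive blocks whose sizes differ by at most one, where $2\le N\le J$. Each block yields a statistic $T$, placed at the mean of its design points. These values are joined by straight lines, and the two end segments are extended to $0$ and $1$.

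For a block of size $k$, the *weighted estimator* uses

$$
T=\frac1{kA_\nu(w)}\sum_j w(S_j)\hat\beta_j. \tag{5}
$$

It is a linear smoother. The *reweighted estimator* follows Neyman and Scott in putting the residual into the weight. Let

$$
\psi(x,s)=x\,w(x^2+s),\qquad \bar\psi(x,s)=\tfrac12\int_{-1}^1\psi(x+y,s)\,dy.
$$

Given a bound $b$ on $|\mu|$, its statistic $T$ is the smallest minimizer over $[-b,b]$ of $|\Psi(t)|$, where

$$
\Psi(t)=k^{-1}\sum_j\bar\psi(\hat\beta_j-t,S_j). \tag{6}
$$

The two estimators are connected by a standard size-biasing formula. If $\varphi_u$ is the $N(0,u)$ density and $g\ge0$, then

$$
\int x^2g(x^2)\varphi_u(x)\,dx=u\,E\,g(u\chi_3^2). \tag{7}
$$

Suppose $\sigma=0$, and let $X=\hat\beta_j-\mu(z_j)$. As a function of $x$, the density of $(X,S)$ is proportional to

$$
\int v^{-(\nu+1)/2}e^{-(x^2+s)/(2v)}\,dH(v).
$$

By (3), the location score is $x\,w_{\nu+3}(x^2+s)$. By (7) and (4), the Fisher information is

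$$
E\{X^2w_{\nu+3}(X^2+S)^2\}=Q_{\nu+3}(w_{\nu+3})=I_{\nu+3}. \tag{8}
$$

Thus the squared residual acts as three further degrees of freedom for the variance, and a linear smoother cannot use it.

## 3 Theoretical properties

Throughout, we assume model (1) and two conditions.

(B1) The $V_j$ are i.i.d. with law $H$ on $[1,\infty)$.

The law may depend on $J$ and needs no moments. Any fixed positive lower bound can be rescaled to one.

(B2) The trend belongs to $\mathcal M=\{\mu:\|\mu\|^2+\|\mu''\|^2\le B^2\}$, where $\|\cdot\|$ is the $L_2[0,1]$ norm and $B>0$.

We fix $b=b(B)$ such that $|\mu|,|\mu'|\le b$ on $\mathcal M$. Define

$$
R^{\rm lin}_\nu=\inf_{\hat\mu\text{ of the form (2)}}\ \sup_{\mu\in\mathcal M}E\|\hat\mu-\mu\|^2.
$$

Let $R_\nu$ be the same quantity with the infimum over all estimators. Let $R_\infty$ be the unrestricted minimax risk when the $V_j$ are also observed. In all three, the estimator may use $H$, $B$ and $\sigma$.

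Write $\rho(x)=\min(1,x^{-4/5})$. Unless stated otherwise, the positive constants $c,C$ and those implied by $\asymp$ depend only on $\nu$, $B$ and $\sigma$.

**Theorem 1.** *Suppose that (B1)–(B2) hold.*

*(i) For every $\nu\ge0$, $J\ge3$ and $H$,*

$$
R_\nu^{\rm lin}\asymp\rho(JI_\nu),\qquad R_\nu\asymp\rho(JI_{\nu+3}),\qquad R_\infty\asymp\rho(JI_\infty).
$$

*In particular, $R^{\rm lin}_\nu\asymp R_{\nu-3}$ for $\nu\ge3$.*

*(ii) If $H$ is supported on $[1,\sqrt J]$, then every linear smoother satisfies*

$$
\sup_{\mu\in\mathcal M}\Pr\{\|\hat\mu-\mu\|\ge c(JI_\nu)^{-2/5}\}\ge c.
$$

Part (ii) shows that, for these laws, the lower bound also limits rates in probability, the form used by HLCZ.

The next theorem concerns leading constants. Let $P_B=(5B^2)^{1/5}\{2/(3\pi)\}^{4/5}$ be Pinsker's constant.

**Theorem 2.** *Suppose that (B1)–(B2) hold with $H$ fixed, and let $\nu\ge3$. If $R$ is either $R^{\rm lin}_\nu$ or $R_{\nu-3}$, then*

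$$
P_B\le\liminf_{J\to\infty}(JI_\nu)^{4/5}R\le\limsup_{J\to\infty}(JI_\nu)^{4/5}R\le(1+\sigma^2)^{16/5}P_B.
$$

*The same bounds hold for $(JI_\infty)^{4/5}R_\infty$. In particular, if $\sigma=0$, then $R_\nu^{\rm lin}/R_{\nu-3}\to1$.*

It is known that Fisher information governs Pinsker's bound for unrestricted estimators (see, for example, Efromovich, 1996). The point of Theorem 2 is that the linear risk is governed by the same quantity after the shift.

It remains to find how small $I_\nu$ can be for a given average precision. Put

$$
\kappa_\nu(\alpha)=\inf\{I_\nu:\ H\text{ on }[1,\infty),\ I_\infty\ge\alpha\}.
$$

**Theorem 3.** *Uniformly in $0<\alpha\le1/2$, the order of $\kappa_\nu(\alpha)$ is as follows.*

| $\nu$ | $0,1$ | $2$ | $3$ | $4$ | $\ge5$ |
|---|---|---|---|---|---|
| $\kappa_\nu(\alpha)$ | $0$ | $\alpha^2$ | $\alpha^{4/3}$ | $\alpha/\log(1/\alpha)$ | $\alpha$ |

*Moreover, $\inf_HI_\nu/I_\infty=(\nu-4)/(\nu-2)$ for $\nu\ge5$.*

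Over these laws, the largest linear risk is therefore of order $\rho\{J\kappa_\nu(\alpha)\}$, and the largest unrestricted risk is of order $\rho\{J\kappa_{\nu+3}(\alpha)\}$. For unrestricted estimators with $\nu=0$, the exponent $4/3$ agrees with the common-mean rate of Liang and Yuan (2020) and Compton and Valiant (2024). The table also shows that three is the only shift that works for all $\nu$.

**Corollary 1.** *Suppose that (B1)–(B2) hold.*

*(i) The ratio $R^{\rm lin}_\nu/R_\infty$ is bounded over all $J$ and $H$ if and only if $\nu\ge5$. The same is true of $R^{\rm lin}_\nu/R_\nu$.*

*(ii) If $\sigma=0$ and $\nu\ge5$, then*

$$
\sup_H\lim_{J\to\infty}\frac{R^{\rm lin}_\nu}{R_\infty}=\Big(\frac{\nu-2}{\nu-4}\Big)^{4/5}.
$$

*(iii) For $\nu\ge2$, the reweighted estimator with $w(s)=1/(1+s)$ and $N=\max\{2,\lfloor(JI_\infty)^{1/5}\rfloor\}$ has maximal risk at most $CR_\infty$.*

By (ii), no choice of linear weights improves on Cochran's factor in the worst case. The estimator in (iii) uses $H$ only through the number of blocks.

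## 4 Examples

**Example 1.** Let $\nu\in\{2,3\}$. Suppose that $V_j=1$ with probability $J^{-\nu/8}$ and $V_j=\sqrt J$ otherwise. Then $I_\infty\asymp J^{-\nu/8}$. For large $J$, the bound $w_\nu\ge J^{-1/2}$ and (A.9) below give $J^{-1/2}\le I_\nu\le4J^{-1/2}$.

By Theorem 1(ii), every linear smoother has, at some trend, $L_2$ error at least $cJ^{-1/5}$ with probability at least $c$. The choice $w\equiv1$ in (5) already attains this rate, by (A.5). So the variance estimates do not improve the rate of linear smoothing at all. From the same summaries, the reweighted estimator attains $J^{-3/10}$ when $\nu=2$ and $J^{-1/4}$ when $\nu=3$.

**Example 2.** Let $\nu\le1$, and fix $H$ with $EV^{1/2}=\infty$. Then $E(V\mid S)=\infty$, so $I_\nu=0<I_{\nu+3}$. The maximal mean squared error of every linear smoother stays bounded away from zero, while $R_\nu$ is of order $J^{-4/5}$.

## 5 Summary and Discussion

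In the normal regression of Section 2.1, a linear second stage attains the known-variance rate for all variance laws exactly when each group has at least six observations. Beyond that point its cost falls quickly. With $\sigma=0$, the worst limiting risk ratio is about $2.41$ for groups of six and about $1.04$ for groups of fifty.

The results rely on normality and on the lower bound for the variances. They complement the theorem of HLCZ, which treats negligible first-stage variances. A spline whose tuning parameters are selected from the $\hat\beta_j$, for instance by generalized cross-validation, is not of the form (2), and our linear lower bounds do not cover it. We have also not shown that the rate for each individual $H$ is attainable without knowing $H$.

## Appendix

### A.1 Proof of Theorem 1

Write $X_j=\hat\beta_j-\mu(z_j)$, $\mathbf S=(S_j)$ and $\mathbf V=(V_j)$. Let $I$ denote $I_\nu$, $I_{\nu+3}$ or $I_\infty$, according to the risk under consideration.

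**Lower bounds.** Let $\phi_{2i-1}(z)=\sqrt2\cos(2\pi iz)$, $\phi_{2i}(z)=\sqrt2\sin(2\pi iz)$ and $a_l=1+(2\pi\lceil l/2\rceil)^4$. Take $N$ with $2\lceil N/2\rceil<J$, so that $\sum_j\phi_l(z_j)^2=J$ for $l\le N$. The function $\mu=\sum_{l\le N}\theta_l\phi_l$ lies in $\mathcal M$ exactly when $\sum a_l\theta_l^2\le B^2$.

Fix $\gamma_l\ge0$ with $\sum a_l\gamma_l\le B^2$. First let $\theta_l=\pm\gamma_l^{1/2}$ with independent fair signs. For a linear smoother and a fixed $l$, put $c_j=\langle\ell_j,\phi_l\rangle$ and $y=\sum_{j\ge1}c_j\phi_l(z_j)$. Then

$$
e_l:=\langle\hat\mu-\mu,\phi_l\rangle=(y-1)\theta_l+\sum_{j\ge1}c_jX_j+e_l^*, \tag{A.1}
$$

where $e_l^*$ depends only on $\mathbf S$ and the other coefficients.

Given $(\mathbf S,\mathbf V)$, the three terms are independent and the first two are centered. Averaging over $\mathbf V$ gives

$$
E(e_l^2\mid\mathbf S)\ge\gamma_l(1-y)^2+\sum_jc_j^2/w_\nu(S_j),
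$$

with the conventions $0/0=0$ and $x/0=\infty$ for $x>0$.

Let $G=\sum_j\phi_l(z_j)^2w_\nu(S_j)$. By Cauchy–Schwarz, the last sum is at least $y^2/G$. Minimizing over $y$ gives the bound $\gamma_l/(1+\gamma_lG)$. Since $EG=JI_\nu$, the inequalities of Jensen and Bessel yield

$$
R^{\rm lin}_\nu\ge\sum_{l\le N}\frac{\gamma_l}{1+JI_\nu\gamma_l}. \tag{A.2}
$$

For unrestricted estimators we may take $\sigma=0$, since the statistician can add the $\xi_j$ artificially. By (8), the Fisher information for $\theta_l$ is $JI_{\nu+3}$. If the $V_j$ are observed, it is $JI_\infty$.

Let $\theta_l=\gamma_l^{1/2}U_l$, where the $U_l$ are i.i.d. with a compactly supported $C^1$ density of Fisher information $F$. The van Trees inequality bounds the Bayes quadratic risk below by the reciprocal of the sum of the data and prior informations (Gill and Levit, 1995). Applying it to each coordinate with $\gamma_l>0$, given the others, we get

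$$
E\|\hat\mu-\mu\|^2\ge\sum_{l\le N}\frac{\gamma_l}{F+JI\gamma_l}. \tag{A.3}
$$

The density $\cos^2(\pi u/2)$ on $[-1,1]$ has $F=\pi^2$ and keeps $\mu$ in $\mathcal M$. Now choose

$$
N=\max\{1,\lfloor(JI)^{1/5}\rfloor\},\qquad\gamma_l=c_0N^{-5}, \tag{A.4}
$$

with $c_0=c_0(B)$ small enough that $\sum a_l\gamma_l\le B^2$. Then $JI\gamma_l\le32c_0$, so both (A.2) and (A.3) are at least $cN^{-4}\ge c\rho(JI)$.

**Part (ii).** Here $w_\nu\ge J^{-1/2}$, so $u:=1/(JI_\nu)\le J^{-1/2}$. Use the sign prior with (A.4), for which $\gamma_l\ge c_0u$. By Markov's inequality, the event $\sum_jw_\nu(S_j)\le2/u$ has probability at least $1/2$. Fix $\mathbf S$ in this event and consider (A.1). One of three cases holds.

1. *$\sum_j|c_j|\le1/3$.* Then $|y|<1/2$. By symmetry of $\theta_l$, we have $e_l^2\ge\gamma_l/4$ with probability at least $1/2$.

2. *The indices with $|c_j|>u$ contribute at least $1/6$ to $\sum_j|c_j|$.* Then $\sum_jc_j^2V_j\ge u/6$.

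3. *The indices with $|c_j|\le u$ contribute at least $1/6$.* Let $\Sigma$ be the sum of $c_j^2V_j$ over these indices. By Cauchy–Schwarz, its conditional mean is at least $u/72$. Its terms are conditionally independent and at most $u^2\sqrt J\le u$, so its conditional variance is at most $u$ times its mean. The Paley–Zygmund inequality gives $\Sigma\ge u/144$ with probability at least $1/292$.

Given $(\theta,\mathbf S,\mathbf V)$, the error $e_l$ is normal with variance at least $\sum_jc_j^2V_j$. Its square is therefore at least this sum with probability at least $\Pr(\chi_1^2\ge1)$.

It follows that $\Pr(e_l^2\ge cu)\ge c$ for every $l\le N$. The number of indices $l$ with $e_l^2\ge cu$ is at most $N$ and has mean at least $cN$. Hence it is at least $cN/2$ with probability at least $c/2$. Since $Nu\asymp(JI_\nu)^{-4/5}$, Bessel's inequality proves (ii).

**Upper bounds.** We show that

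$$
\sup_{\mu\in\mathcal M}E\|\hat\mu-\mu\|^2\le C\Big(\frac{NQ}{JA^2}+N^{-4}\Big). \tag{A.5}
$$

For the weighted estimator, $(A,Q)=(A_\nu(w),Q_\nu(w))$. For the reweighted estimator, $(A,Q)=(A_{\nu+3}(w),Q_{\nu+3}(w))$, and $w$ is assumed continuous and nonincreasing, with values in $(0,1]$ and $Q<\infty$.

Let $\bar\mu$ be the mean of $\mu(z_j)$ over a block. Adjacent block centers are at distance of order $1/N$, and interpolation of the block means reproduces affine functions. Each segment depends only on $\mu$ in an interval $\Delta$ of length $O(1/N)$. On $\Delta$, the function $\mu$ is within $|\Delta|^{3/2}\|\mu''\|_{L_2(\Delta)}$ of an affine function. These intervals have bounded overlap, so the squared interpolation error is at most $CN^{-4}$.

Replacing the block means by the statistics $T$ changes the interpolant by at most $CN^{-1}\sum_{\rm blocks}(T-\bar\mu)^2$ in squared norm. It thus suffices to prove

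$$
E(T-\bar\mu)^2\le C\{Q/(kA^2)+N^{-4}\}. \tag{A.6}
$$

The statistic (5) is unbiased for $\bar\mu$. Its variance is at most $E\{w(S)^2(b^2+\sigma^2+V)\}/(kA^2)$. Since $V\ge1$, (A.6) follows. When the $V_j$ are observed, the same argument applies with weights $1/V_j$ and $A=Q=I_\infty$.

For the reweighted estimator, put $W=V+\sigma^2$ and $\tau=1+\sigma^2$, so that $1\le V\le W\le\tau V$. Let $|t|\le t_0:=2b+1$. We use

$$
\varphi_W(x-t)=\varphi_W(x)e^{tx/W-t^2/(2W)},\qquad \varphi_W(x)e^{a|x|/W}\le\sqrt2\,e^{a^2}\varphi_{2W}(x)\quad(a\ge0).
$$

Together with (7) and the monotonicity of $w$, these give

$$
E\psi(X+t,S)^2\le CE\{Ww(2W\chi_3^2+S)^2\}\le CQ. \tag{A.7}
$$

Since $\psi$ is odd in $x$,

$$
m(t):=E\psi(X+t,S)=E\{e^{-t^2/(2W)}X\sinh(tX/W)\,w(X^2+S)\}.
$$

The first two derivatives in $t$ of $e^{-t^2/(2W)}\sinh(tx/W)$ are bounded by $C(|x|/W)e^{(t_0+1)|x|/W}$. The argument for (A.7) therefore permits differentiation under the expectation and gives $|m'|+|m''|\le CA$.

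By (7), $m'(0)=Ew(W\chi_3^2+S)$. Given $V$, the density of $W\chi_3^2$ is at least $\tau^{-3/2}$ times that of $V\chi_3^2$. Using also $\sinh x\ge x$ for $x\ge0$, we obtain

$$
m'(0)\ge\tau^{-3/2}A,\qquad m(t)\ge e^{-t_0^2/2}m'(0)\,t\quad(0\le t\le t_0). \tag{A.8}
$$

The function $\bar m(t)=E\bar\psi(X+t,S)$ is odd and satisfies $|\bar m''|\le CA$ on $[-2b,2b]$. For $0\le t\le2b$, the oddness of $m$ and (A.8) give

$$
\bar m(t)=\tfrac12\int_{|t-1|}^{t+1}m(y)\,dy\ge cAt.
$$

Within a block, $|\mu(z_j)-\bar\mu|\le C/N$. In a Taylor expansion about $\bar\mu$ the linear terms sum to zero, so

$$
|E\Psi(t)-\bar m(\bar\mu-t)|\le CAN^{-2},\qquad |t|\le b.
$$

Let $Z=\Psi-E\Psi$. Because $|\Psi(T)|\le|\Psi(\bar\mu)|$, we conclude that

$$
|T-\bar\mu|\le CA^{-1}\sup_{|t|\le b}|Z(t)|+CN^{-2}.
$$

Now $\partial_x\bar\psi(x,s)=\{\psi(x+1,s)-\psi(x-1,s)\}/2$. Independence and (A.7) give $EZ(t)^2+EZ'(t)^2\le CQ/k$. The inequality $\sup Z^2\le C\int_{-b}^b(Z^2+Z'^2)$ then proves (A.6).

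Finally, if $JI<1$, use $\hat\mu=0$. Otherwise take $w=w_\nu$ in (5) and $w=w_{\nu+3}$ in (6), so that $A=Q=I$ by (4). With $N=\max\{2,\lfloor(JI)^{1/5}\rfloor\}$, (A.5) is at most $C\rho(JI)$. □

### A.2 Proof of Theorem 2

Here $I=I_\nu>0$, or $I=I_\infty$ when the variances are observed. Constants in this proof may depend on $H$.

**Lower bounds.** Following Pinsker, take $\gamma_l=(JI)^{-1}(N^2/l^2-1)$ for $l\le N$, where $N$ is the largest integer with $\sum a_l\gamma_l\le B^2$. Since $a_l\sim\pi^4l^4$,

$$
N^5\sim\frac{15B^2JI}{2\pi^4},\qquad \max_la_l\gamma_l=O(1/N),\qquad\sum_l\frac{\gamma_l}{1+JI\gamma_l}\sim\frac{2N}{3JI}\sim P_B(JI)^{-4/5}.
$$

The linear bound follows from (A.2).

For (A.3), fix $0<\epsilon<1/2$. A smoothly truncated normal density gives bounded $U_l$ with $EU_l^2\le1-\epsilon$ and $F\le1+2\epsilon$. By Hoeffding's inequality, the prior probability that $\mu\notin\mathcal M$ is at most $e^{-c_\epsilon N}$.

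Projection onto the $L_2$ ball of radius $B$ does not increase an estimator's risk on $\mathcal M$, and it makes the loss bounded under the prior. The event $\mu\notin\mathcal M$ then contributes $o(J^{-4/5})$ to the Bayes risk. Apply (A.3) and let $\epsilon\to0$.

**Upper bounds.** We use the following result for equally spaced designs (Speckman, 1985; Nussbaum, 1985). For each $v>0$ there are symmetric $J\times J$ matrices $K$, with eigenvalues in $[0,1]$, such that

$$
\sup_{\|\mu''\|\le B}J^{-1}\{|K\boldsymbol\mu-\boldsymbol\mu|^2+v\operatorname{tr}K^2\}\le\{1+o(1)\}P_B(v/J)^{4/5},
$$

where $\boldsymbol\mu=(\mu(z_j))_j$. Take $v=\tau^4/I$.

We apply $K$ to one-step corrections of a pilot estimate. Form $\lfloor J^{1/3}\rfloor$ blocks. Let $\tilde\mu_j$ be the block statistic computed from those indices in the block of $j$ whose parity differs from that of $j$. Put $\delta_j=\mu(z_j)-\tilde\mu_j$.

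*Linear case.* Use (5) with $w=w_\nu$ for the pilot. The proof of (A.6) and the bound $|\mu'|\le b$ give $E\delta_j^2=O(J^{-2/3})$, uniformly in $j$ and $\mu$. Define

$$
Y_j=\tilde\mu_j+w_\nu(S_j)(\hat\beta_j-\tilde\mu_j)/I=\mu(z_j)+\zeta_j+r_j,
$$

where $\zeta_j=w_\nu(S_j)X_j/I$ and $r_j=\{w_\nu(S_j)/I-1\}\delta_j$. Given $\mathbf S$, the $Y_j$ are linear in $(\hat\beta_1,\dots,\hat\beta_J)$.

The $\zeta_j$ are independent and centered, with variance at most $\tau/I\le v$. Given the data of the opposite parity, $r_j$ is centered with variance $O(\delta_j^2)$. For observed variances, replace $w_\nu(S_j)$ by $1/V_j$.

*Unrestricted case, with $\nu-3$ degrees of freedom.* Use (6) with $w(s)=1/(1+s)$ for the pilot. Its $\psi$ is bounded, so

$$
E\sup Z^4\le C\int_{-b}^b E(Z^4+Z'^4)=O(k^{-2}).
$$

Thus $E\delta_j^4=O(J^{-4/3})$, and $|\delta_j|\le2b$. Now let $\psi$ and $m$ correspond to $w_\nu$, and define

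$$
Y_j=\tilde\mu_j+\psi(\hat\beta_j-\tilde\mu_j,S_j)/m'(0)=\mu(z_j)+\zeta_j+r_j,\qquad\zeta_j=\psi(X_j,S_j)/m'(0).
$$

By (7) and monotonicity, $E\psi(X,S)^2\le\tau I$. By (A.8), the independent centered variables $\zeta_j$ have variance at most $\tau^4/I=v$.

Given the data of the opposite parity, $r_j$ has mean $m(\delta_j)/m'(0)-\delta_j=O(\delta_j^2)$. Its variance is at most $C\omega(\delta_j)$, where

$$
\omega(t)=E\{\psi(X+t,S)-\psi(X,S)\}^2.
$$

By (A.7), $\omega$ is bounded on $[-2b,2b]$. As $t\to0$, $\psi(X+t,S)$ converges pointwise to $\psi(X,S)$, and its second moment converges by the domination used in (A.7). Hence $\omega(t)\to0$, and $E\omega(\delta_j)\to0$ uniformly.

*Conclusion.* In both cases, split the vector $r$ into its conditional means and its centered parts at odd and at even indices. Within each parity the centered entries are uncorrelated, with variances that are uniformly $o(1)$. Since $K$ is a contraction,

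$$
J^{-1}E|Kr|^2\le O(J^{-4/3})+o(1)\,J^{-1}\operatorname{tr}K^2=o(J^{-4/5}).
$$

Let $\hat\mu=(KY)_j$ on $((j-1)/J,j/J]$. Discretizing $\mu$ adds at most $b/J$ to the error norm. Minkowski's inequality bounds the risk by $\{1+o(1)\}P_B(v/J)^{4/5}$, as required. □

### A.3 Proofs of Theorem 3 and Corollary 1

For $\nu\le1$, take $H$ with mass $1/2$ at $1$ and $EV^{1/2}=\infty$. Then $I_\infty\ge1/2$ and $I_\nu=0$. Assume from now on that $\nu\ge2$.

**Lower bounds for $I_\nu$.** Let $w(s)=1/(1+s)$. Jensen's inequality gives $A_\nu(w)\ge I_\infty/(\nu+1)$. The density of $v\chi_\nu^2$ is at most $Cv^{-\nu/2}s^{\nu/2-1}$, so

$$
vEw(v\chi_\nu^2)^2\le Cv^{1-\nu/2}\int_0^v\frac{s^{\nu/2-1}}{(1+s)^2}\,ds+\frac1v.
$$

Consequently

$$
Q_\nu(w)\le C\times\begin{cases}1,&\nu=2,\\ EV^{-1/2},&\nu=3,\\ I_\infty\log(e/I_\infty),&\nu=4,\\ I_\infty,&\nu\ge5.\end{cases}
$$

For $\nu=4$ we used the concavity of $x\log(e/x)$. By (4), these bounds give the required orders when $\nu\ne3$.

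For $\nu=3$, put $q=EV^{-1/2}$. We have just shown that $I_3\ge cI_\infty^2/q$. The weight $s^{-1/2}$ in (4) also gives $I_3\ge(2/\pi)q^2$. Multiplying the square of the first bound by the second yields $I_3^3\ge cI_\infty^4$.

For $\nu\ge5$, the weight $1/s$ gives Cochran's value, $I_\nu\ge I_\infty(\nu-4)/(\nu-2)$.

**Unfavorable laws for $\nu=2,3$.** We use two variance levels, as do Liang and Yuan (2020). Let $H=\alpha\delta_1+(1-\alpha)\delta_r$, and let $g_v$ be the density of $v\chi^2_\nu$. Since $g_1/g_r\le r^{\nu/2}$,

$$
I_\nu=\int\frac{\{\alpha g_1+(1-\alpha)g_r\}^2}{\alpha g_1+(1-\alpha)rg_r}\le\frac{\alpha^2}{(1-\alpha)r}\int\frac{g_1^2}{g_r}+\frac{1+\alpha}r\le2\alpha^2r^{\nu/2-1}+\frac2r. \tag{A.9}
$$

The choice $r=\alpha^{-4/\nu}$ gives $I_\nu\le4\alpha^{4/\nu}$.

**Unfavorable laws for $\nu=4$.** Let $r\ge e^2$, and give $H$ a density proportional to $\log(er/v)$ on $[1,r]$. The normalizing integral lies in $[r-1,2r]$, so $I_\infty\ge(\log r)^2/(4r)$. With $D_i(s)=\int v^{-i}e^{-s/(2v)}\,dH(v)$, we have

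$$
w_4=D_2/D_1,\qquad I_4=\tfrac14\int_0^\infty sD_2(s)^2/D_1(s)\,ds.
$$

For $1\le s\le r/2$,

$$
D_2(s)\le\frac{C\log(er/s)}{rs},\qquad D_1(s)\ge\frac{c\log^2(er/s)}r.
$$

The first bound follows from $\log(er/v)\le\log(er/s)+\log_+(s/v)$ and the substitution $v=sy$. The second follows by integrating over $[s,r]$ only.

The range $[1,r/2]$ therefore contributes at most $C(\log r)/r$ to $I_4$. For $s\le1$, we have $D_2(s)\le e^{1/2}D_2(1)$ and $D_1(s)\ge D_1(1)$, so that range contributes at most $C/r$. By monotonicity, the range $s\ge r/2$ contributes at most $w_4(r/2)\le C/r$. Hence $I_4\le C(\log r)/r$.

For $\alpha\le e^{-2}$, take $r=\log^2(1/\alpha)/(4\alpha)\ge1/\alpha$. Then $I_\infty\ge\alpha$ and $I_4\le C\alpha/\log(1/\alpha)$. For larger $\alpha$, the bound $I_4\le1$ suffices.

**Unfavorable laws for $\nu\ge5$.** The law $\delta_{1/\alpha}$ shows that $\kappa_\nu(\alpha)\le\alpha$. For the exact constant, let $H$ be uniform on $[1,r]$, so that $I_\infty=(\log r)/(r-1)$. By (3),

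$$
s\,w_\nu(s)=\frac{\int_{1/s}^{r/s}y^{-\nu/2}e^{-1/(2y)}\,dy}{\int_{1/s}^{r/s}y^{1-\nu/2}e^{-1/(2y)}\,dy}.
$$

Over $(0,\infty)$ both integrals converge, and their ratio is $\nu-4$. Given $\epsilon>0$, there is thus an $M$ such that $w_\nu(s)\le(1+\epsilon)(\nu-4)/s$ on $[M,r/M]$.

Let $r>M^2$. The range $s<M$ contributes at most $\Pr(S<M)\le C_M/r$ to $I_\nu$. The range $s>r/M$ contributes at most $w_\nu(r/M)\le C_M/r$. Since $ES^{-1}=I_\infty/(\nu-2)$,

$$
I_\nu\le(1+\epsilon)\frac{\nu-4}{\nu-2}I_\infty+\frac{2C_M}r.
$$

Divide by $I_\infty$, let $r\to\infty$, and then let $\epsilon\to0$. This proves Theorem 3.

**Corollary 1.** By Theorem 3, $I_\nu/I_\infty$ is bounded away from zero exactly when $\nu\ge5$. If $\nu\ge2$, then $I_{\nu+3}\asymp I_\infty$. Theorem 1 now gives (i) for $\nu\ge2$, on letting $J\to\infty$ at each fixed $H$ when $\nu\le4$. Example 2 covers $\nu\le1$.

Part (ii) follows from Theorems 2 and 3.

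For (iii), the bounds above give $A_{\nu+3}(w)^2/Q_{\nu+3}(w)\ge cI_\infty$ for $w(s)=1/(1+s)$. Apply (A.5) if $JI_\infty\ge1$, and use $|T|\le b$ otherwise. □

## References

Carroll, R. J. and D. B. H. Cline (1988). An asymptotic theory for weighted least-squares with weights estimated by replication. *Biometrika 75*, 35–43.

Chen, J. and J. Shao (1993). Iterative weighted least squares estimators. *The Annals of Statistics 21*, 1071–1092.

Cochran, W. G. (1937). Problems arising in the analysis of a series of similar experiments. *Supplement to the Journal of the Royal Statistical Society 4*, 102–118.

Compton, S. and G. Valiant (2024). Near-optimal mean estimation with unknown, heteroskedastic variances. In *Proceedings of the 56th ACM Symposium on Theory of Computing*. arXiv:2312.02417.

Donoho, D. L. and I. M. Johnstone (1998). Minimax estimation via wavelet shrinkage. *The Annals of Statistics 26*, 879–921.

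Efromovich, S. (1996). On nonparametric regression for IID observations in a general setting. *The Annals of Statistics 24*, 1126–1144.

Gill, R. D. and B. Y. Levit (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli 1*, 59–79.

Han, Y., A. Shetty, and J. Shkrob (2026). An empirical Bayes perspective on heteroskedastic mean estimation. arXiv:2603.13499.

Hooper, P. M. (1993). Iterative weighted least squares estimation in heteroscedastic linear models. *Journal of the American Statistical Association 88*, 179–184.

Hwang, Y., E. R. Lee, D. Cho, and Q. Zhang. A simple spline-based multilevel modeling approach for complex data. Manuscript.

Liang, Y. and H. Yuan (2020). Learning entangled single-sample Gaussians in the subset-of-signals model. In *Proceedings of the 33rd Conference on Learning Theory*.

Neyman, J. and E. L. Scott (1948). Consistent estimates based on partially consistent observations. *Econometrica 16*, 1–32.

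Nussbaum, M. (1985). Spline smoothing in regression models and asymptotic efficiency in $L_2$. *The Annals of Statistics 13*, 984–997.

Pinsker, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Problems of Information Transmission 16*, 120–133.

Speckman, P. (1985). Spline smoothing and optimal rates of convergence in nonparametric regression models. *The Annals of Statistics 13*, 970–983.
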